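\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\noindent{\large\bf MONOTONE PATHS AND TIGHT BOUNDS\\ IN THE JOINT RANGE OF R\'ENYI ENTROPIES}

\bigskip

{\small Any two distributions on $n$ points, written in decreasing order, are shown to be joined by a path along which the R\'enyi entropies of all orders are monotone. When finitely many entropies of positive order are confined to compatible closed intervals, each tight bound on an entropy of another positive order is attained by a unique mixture of uniform distributions. This mixture is recognized by an alternation condition, which also covers finite negative orders for distributions of full support. The joint range of an arbitrary set of positive orders is described by inequalities. For finitely many positive orders we find all parametrizations of the range by complexes of mixtures, and we determine the exact range and the tight bounds on a countable set.

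\smallskip\noindent
R\'enyi entropies, information diagram, alternation, monotone path, cyclic polytope.}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{INTRODUCTION}

Fix $n\ge2$ and let $\Delta$ be the set of probability vectors $P=(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n$. The R\'enyi entropies of $P$ are
\[
H_\alpha(P)=\frac1{1-\alpha}\log\sum_i p_i^\alpha ,\qquad \alpha\in\R\setminus\{0,1\}.
\]
Limits in $\alpha$ give the Shannon entropy $H_1$, as well as $H_\infty=-\log p_1$, $H_{-\infty}=-\log p_n$ and $H_0=\lim_{\alpha\downarrow0}H_\alpha$. If $\alpha<0$ and $p_n=0$, then $H_\alpha(P)=\infty$. Let $U_k$ be uniform on the first $k$ points, and let $\Delta_J$ be the convex hull of the $U_k$ with $k\in J$.

One often has information about some of these entropies and needs another one. For instance, \.Zyczkowski \cite{Zyc} estimates $H_1$ from $H_2$ and $H_3$, which are more accessible in physics. The best possible answers are read off from the joint range. Extending \cite{HT}, Harremo\"es \cite{Har} obtained the following description. The case of two orders is also treated in \cite{SI}.

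\begin{theorem}[\cite{Har}]\label{known}
Let $0<\alpha_1<\alpha_2$. For a given value of $H_{\alpha_1}$, the entropy $H_{\alpha_2}$ is largest on one of the segments $\Delta_{\{k,k+1\}}$ and smallest on $\Delta_{\{1,n\}}$. For three positive orders, the boundary of the joint range is the image of the triangles $\Delta_{\{1,k,k+1\}}$ and $\Delta_{\{k,k+1,n\}}$.
\end{theorem}

More is known in the literature on power sums. Ursell \cite{Urs} described the boundary for any finite number of positive exponents; we rely on the account of his work in \cite{ABDR}. For the orders $2,3,\dots,m+1$, Arnold, Givental and Kostov \cite{Arn,Giv,Kos} showed that the level sets are contractible, and Lien and Schabert \cite{LS} characterized the extreme values of the next power sum on each stratum of a level set. For the same orders Acevedo, Blekherman, Debus and Riener \cite{ABDR} proved that the boundary has the structure of a cyclic polytope, as observed in \cite{MSW}. They also studied the closure of the range as $n\to\infty$.

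These results concern finitely many entropies whose values are prescribed exactly. In this paper we allow inequalities and infinitely many orders. The basic step, Theorem~\ref{patterns}, determines which patterns of increase and decrease of the entropies are possible from a given distribution. It leads to two main results.
\begin{itemize}
\item Any two points of $\Delta$ are joined by a path along which $H_\alpha$ is monotone for every $\alpha\in[-\infty,\infty]$ (Theorem~\ref{paths}). So connectedness holds for every system of upper and lower bounds on the entropies, and not only for level sets.
\item If finitely many entropies lie in given closed intervals, then an alternation condition characterizes the distribution, necessarily unique, at which a further entropy is extremal (Theorem~\ref{intervals}). The orders may be any non-zero real numbers or $\infty$; negative orders require full support. Intervals of length zero give back the known bounds.
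\end{itemize}
For positive orders we also describe the range by inequalities (Corollary~\ref{ineq}) and show that any family of interval conditions is compatible as soon as every $n$ of them are (Corollary~\ref{helly}). For finitely many positive orders we classify the parametrizations of the range by complexes of mixtures (Theorem~\ref{triang}), and we extend the bound of \cite{Har} for unrestricted $n$ from two orders to any number (Theorem~\ref{countable}). To our knowledge these results are new, apart from the cases mentioned above.

The methods have classical models. Counting sign changes, and bounding a moment when other moments lie in intervals, belong to the Chebyshev--Markov theory \cite{KS,KN}. That theory treats convex sets of measures, whereas here each point probability carries an integer multiplicity. Alternation criteria for non-linear families are treated in \cite{Bra}, and pointwise monotone paths were studied by Dunham \cite{Dun} under the name of betweenness.

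\section{SIGN CHANGES AND MIXTURES OF UNIFORM DISTRIBUTIONS}

Unless stated otherwise, an \emph{order} is a non-zero real number or $\infty$. Put $h_\alpha=H_\alpha$ for $\alpha>0$ and $h_\alpha=-H_\alpha$ for $\alpha<0$. \emph{In statements about $h_\alpha$ that involve a negative order, all distributions are required to have $p_n>0$.}

With $p_{n+1}=0$, every $P\in\Delta$ is a mixture in exactly one way:
\[
P=\sum_{k=1}^n w_k(P)\,U_k,\qquad w_k(P)=k(p_k-p_{k+1}).
\]
Let $S(P)=\{k:w_k(P)>0\}$. The letters $\sigma,\tau,\varepsilon$ denote signs $\pm1$.

We use Descartes' rule for real exponents \cite[Part V]{PS}: the number of positive zeros of a non-zero sum $\sum c_jx^{\beta_j}$, counted with multiplicity, is at most the number of sign changes of its coefficients, ordered by exponent.

\begin{lemma}\label{signs}
Let $P\ne Q$ and $v=w(P)-w(Q)$. Suppose that the orders $\alpha_0>\dots>\alpha_l$ satisfy
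\[
\sigma(-1)^j\bigl(h_{\alpha_j}(Q)-h_{\alpha_j}(P)\bigr)\ge0,\qquad 0\le j\le l.
\]
Then there are $k_0<\dots<k_{l+1}$ with $\sigma(-1)^jv_{k_j}>0$ for all $j$.
\end{lemma}

\begin{proof}
First let all the orders be finite. The function
\[
f(x)=\sum_i(p_i-x)_+-\sum_i(q_i-x)_+,\qquad x\ge0,
\]
is continuous, piecewise linear and not identically zero. It vanishes at $0$ and on $[1,\infty)$, and it vanishes near $0$ if $p_n,q_n>0$. Put $N(\alpha)=\int_0^\infty x^{\alpha-2}f(x)\,dx$. Then
\[
\alpha(\alpha-1)N(\alpha)=\sum_ip_i^\alpha-\sum_iq_i^\alpha,\qquad N(1)=H_1(Q)-H_1(P).
\]
The first identity follows by termwise integration for $\alpha>1$ and then by analytic continuation; the second is its derivative at $1$. Thus $h_\alpha(Q)-h_\alpha(P)$ has the sign of $N(\alpha)$.

We claim that there are $x_0>\dots>x_l$ with $\sigma(-1)^jf(x_j)>0$. Let $f$ change sign at $r$ points, and let $\tau$ be its sign on the far right of its support. If the claim fails, then $r<l$, or $r=l$ and $\tau=-\sigma$. For $0\le j\le r$ put $\beta_j=\alpha_j$ if $\tau=-\sigma$, and $\beta_j=\alpha_{j+1}$ otherwise. Then $\tau(-1)^jN(\beta_j)\le0$. Choose a non-zero function $u(x)=\sum_{j=0}^rc_jx^{\beta_j-2}$ that vanishes at the $r$ points. By Descartes' rule these zeros are simple, there are no others, and we may normalize so that $\tau(-1)^jc_j>0$ for all $j$. Then $uf\ge0$, and
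\[
0<\int_0^\infty uf\,dx=\sum_jc_jN(\beta_j)\le0 .
\]
This contradiction proves the claim.

Away from its corners $-f'(x)=\#\{i:p_i>x\}-\#\{i:q_i>x\}$. Since $f(0)=f(1)=0$, there are points $y_0>\dots>y_{l+1}$ at which this difference has the signs $\sigma(-1)^j$. Let $i_j$ be the larger of the two counts at $y_j$, and put $e_i=p_i-q_i$. Then $\sigma(-1)^je_{i_j}>0$. The $i_j$ are non-decreasing and hence strictly increasing. With $i_{l+2}=n+1$ we obtain
\begin{equation}\label{tele}
\sigma(-1)^j(e_{i_j}-e_{i_{j+1}})>0,\qquad 0\le j\le l+1.
\end{equation}
As $v_k=k(e_k-e_{k+1})$, a suitable $k_j$ exists in each interval $[i_j,i_{j+1})$.

Now let $\alpha_0=\infty$. If $p_1\ne q_1$, we may replace $\alpha_0$ by a large finite order. If $p_1=q_1$, the argument above for $\alpha_1,\dots,\alpha_l$ gives $i_1<\dots<i_{l+1}$ with $\sigma(-1)^je_{i_j}>0$. For $l=0$ such an $i_1$ exists because $e\neq0$ and $\sum e_i=0$. Taking $i_0=1$, we again have \eqref{tele}.
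\end{proof}

Applying the lemma with both signs gives the following fact, which is trivial for $l=0$.
\begin{quote}
$(*)$\quad If $P\ne Q$ have equal entropies of $l$ different orders, then $w(P)-w(Q)$ has $l+2$ non-zero entries of alternating sign.
\end{quote}

A \emph{$\sigma$-chain} of $P$ is a sequence $k_0<k_1<\cdots$ in $\{1,\dots,n\}$ such that $k_j\in S(P)$ whenever $\sigma(-1)^j=1$. These terms are called \emph{marked}. The \emph{degree} $d_\sigma(P)$ is the largest number of terms in a $\sigma$-chain. The indices in Lemma~\ref{signs} form a $\sigma$-chain of $P$. Deleting the first term of a chain shows that $|d_+(P)-d_-(P)|\le1$.

A \emph{Gale set} is a disjoint union of blocks, each of which is a pair $\{k,k+1\}$ or one of the singletons $\{1\}$, $\{n\}$. It has type $-$ if the block $\{1\}$ is used, and type $+$ otherwise.

\begin{lemma}\label{gale}
The degree $d_\sigma(P)$ is the least size of a Gale set of type $\sigma$ that contains $S(P)$.
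\end{lemma}

\begin{proof}
Take such a Gale set and a $\sigma$-chain. The marked terms differ by at least two, so they lie in different blocks. Assign each marked term and its successor to the block of the marked term. If $\sigma=-$, assign $k_0$ to $\{1\}$, which then contains no marked term. The term $n$ has no successor, so no block receives more terms than it has elements.

Conversely, start with $\{1\}$ if $\sigma=-$ and with the empty set otherwise. Repeatedly take the least uncovered $k\in S(P)$ and add the block $\{k,k+1\}$, or $\{n\}$ if $k=n$. The elements of the resulting Gale set form a $\sigma$-chain.
\end{proof}

The next lemma is a converse to Lemma~\ref{signs}. It uses no derivatives, so it applies also where point probabilities coincide or vanish. The use of the Borsuk--Ulam theorem is adapted from the proof of the topological Radon theorem \cite{BB}.

\begin{lemma}\label{converse}
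Let $k_0<\dots<k_{l+1}$ be a $\sigma$-chain of $P$, and let $Z$ be a set of $l\ge0$ orders. Every neighborhood of $P$ contains an $R\ne P$ such that $S(R)=S(P)\cup\{k_0,\dots,k_{l+1}\}$, $h_z(R)=h_z(P)$ for $z\in Z$, and
\begin{equation}\label{signR}
\sign\bigl(h_\alpha(R)-h_\alpha(P)\bigr)=\sigma(-1)^{\#\{z\in Z\,:\,z>\alpha\}}\qquad\text{for all orders }\alpha\notin Z.
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be the set of marked terms, and take $0<t<\min_{k\in M}w_k(P)$. The vectors $v$ supported on the chain with $\sum v_k=0$ and $\sum|v_k|=2t$ form an $l$-sphere. Let $X$ be the part of it where $\sigma(-1)^jv_{k_j}\ge0$ for all $j$.

Let $c(v)$ be the vector supported on $M$ whose entries have sum $t$ and are proportional to
\[
|v_k|+\dist\bigl(v,X\cup(-X)\bigr),\qquad k\in M.
\]
These numbers never vanish simultaneously, so $c$ is continuous. It is even, and on $X$ it equals the positive part $v^+$ of $v$. Let $P_v\in\Delta$ have the weights $w(P)-c(v)+v^+$. Then $S(P_v)\supseteq S(P)$ and $w(P_v)-w(P_{-v})=v$.

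By the Borsuk--Ulam theorem there is a $v$ with $h_z(P_v)=h_z(P_{-v})$ for all $z\in Z$. By $(*)$ it alternates strictly along the chain, so after a change of sign $v\in X$. Then $P_v=P$. We take $R=P_{-v}$, which has the weights $w(P)-v$ and tends to $P$ as $t\to0$.

If \eqref{signR} failed at $\alpha$, then Lemma~\ref{signs} would apply to the orders $Z\cup\{\alpha\}$ with the sign $-\sigma$. It would give $l+2$ alternating entries of $v$ beginning with the sign $-\sigma$. But $v$ has only $l+2$ non-zero entries, and the first has the sign $\sigma$.
\end{proof}

A \emph{pattern} is a function $s$ from a finite set $A$ of orders to $\{-1,0,1\}$. We say that $Q$ \emph{follows $s$ from $P$} if
\[
\sign\bigl(h_\alpha(Q)-h_\alpha(P)\bigr)\in\{0,s(\alpha)\}\qquad\text{for all }\alpha\in A.
\]
An \emph{alternation of type $\sigma$} is a sequence $\alpha_0>\alpha_1>\cdots$ in $A$ with $s(\alpha_j)\in\{0,\sigma(-1)^j\}$. The pattern \emph{blocks} $P$ if, for some $\sigma$, it has an alternation of type $\sigma$ with $d_\sigma(P)$ terms.

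\begin{theorem}\label{patterns}
Let $s$ be a pattern on $A$ and let $P\in\Delta$.
\begin{itemize}
\item[(a)] If $s$ blocks $P$, then no $Q\ne P$ follows $s$ from $P$.
\item[(b)] If $s$ is not identically zero and does not block $P$, then every neighborhood of $P$ contains an $R$ with $\sign(h_\alpha(R)-h_\alpha(P))=s(\alpha)$ for all $\alpha\in A$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Otherwise Lemma~\ref{signs} gives a $\sigma$-chain with $d_\sigma(P)+1$ terms.

(b) Let $\alpha^*$ be the largest order with $s(\alpha^*)\ne0$, let $t$ orders of $A$ exceed it, and put $\sigma=(-1)^ts(\alpha^*)$. Go through $A$ in decreasing order with a running sign that starts at $\sigma$, and build a set $Z$ as follows. If $s(\alpha)=0$, put $\alpha$ into $Z$ and reverse the running sign. If $s(\alpha)$ is opposite to the running sign, put an order slightly larger than $\alpha$ into $Z$ and reverse the running sign. Otherwise do nothing.

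Let $l=|Z|$. The right side of \eqref{signR} equals $s(\alpha)$ for $\alpha\in A\setminus Z$, and $Z\cap A$ is the zero set of $s$. The $l$ orders of $A$ at which the sign was reversed, together with $\alpha^*$, form an alternation of type $\sigma$ with $l+1$ terms. Since $s$ does not block $P$, we have $d_\sigma(P)\ge l+2$, and Lemma~\ref{converse} gives $R$.
\end{proof}

\section{JOINT RANGE OF ALL R\'ENYI ENTROPIES}

Entropies need not be monotone along a straight segment. For example, $H_1$ has an interior maximum on the segment between two distributions of equal Shannon entropy. Nevertheless there is always a path that is monotone for all orders together.

\begin{theorem}\label{paths}
For any $P,Q\in\Delta$ there is a continuous path $\gamma:[0,1]\to\Delta$ from $P$ to $Q$ such that $t\mapsto H_\alpha(\gamma(t))$ is monotone for every $\alpha\in[-\infty,\infty]$.
\end{theorem}

\begin{proof}
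We may assume $P\ne Q$. For a finite set $A$ of orders put $\rho_A(P,Q)=\sum_{\alpha\in A}|h_\alpha(P)-h_\alpha(Q)|$. Fix a set $A_0$ of $n-1$ positive orders. By $(*)$, $\rho_{A_0}$ is a metric on $\Delta$, and by compactness it gives the usual topology.

Suppose first that $p_n,q_n>0$, and let $A\supseteq A_0\cup\{-1\}$ be finite. Let $Y$ be the set of all $R$ such that $h_\alpha(R)$ lies weakly between $h_\alpha(P)$ and $h_\alpha(Q)$ for every $\alpha\in A$. This set is compact for the metric $\rho_A$, since a bound on $H_{-1}$ keeps the entries away from zero.

Take $P'\ne Q'$ in $Y$ and put $s(\alpha)=\sign(h_\alpha(Q')-h_\alpha(P'))$ on $A$. This pattern is not zero, and by Theorem~\ref{patterns}(a) it does not block $P'$. Part (b) gives an $R\ne P',Q'$, close to $P'$, with $h_\alpha(R)$ between $h_\alpha(P')$ and $h_\alpha(Q')$ for all $\alpha\in A$. Thus $R\in Y$ and
\[
\rho_A(P',R)+\rho_A(R,Q')=\rho_A(P',Q').
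\]
Menger's theorem \cite{Men} states that if any two distinct points of a complete metric space have such a third point between them, then any two points are joined by an isometric copy of an interval. Along such a path $\gamma$ from $P$ to $Q$ the triangle inequality for $\rho_A$ is an equality, so every $h_\alpha$ with $\alpha\in A$ is monotone. In particular $\rho_{A_0}$ is additive along $\gamma$, and we can choose the parameter so that
\begin{equation}\label{speed}
\rho_{A_0}(\gamma(t),\gamma(t'))=|t-t'|\,\rho_{A_0}(P,Q).
\end{equation}

For general $P$ and $Q$ choose $P_i\to P$ and $Q_i\to Q$ of full support, and increasing finite sets $A_i\supseteq A_0\cup\{-1\}$ whose union is dense in $\R$. The corresponding paths are equicontinuous by \eqref{speed}, so a subsequence converges uniformly to a path $\gamma$ from $P$ to $Q$.

For $\alpha\ne0$ the map $H_\alpha:\Delta\to[0,\infty]$ is continuous, and a pointwise limit of monotone functions is monotone. Hence $H_\alpha\circ\gamma$ is monotone for $\alpha\in\bigcup A_i$. Every other $H_\alpha$, including $H_0$ and $H_{\pm\infty}$, is a pointwise limit of these.
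\end{proof}

Consequently, if $H_\alpha$ is confined to an interval for each $\alpha$ in an arbitrary set, then the admissible distributions form a path-connected subset of $\Delta$. Another consequence concerns pairs with $H_\alpha(P)\le H_\alpha(Q)$ for all $\alpha>0$, which occur in catalytic majorization \cite{Kli,Tur}. For such a pair, $P$ can be deformed into $Q$ without ever lowering one of these entropies.

Theorem~\ref{patterns} also gives a complete system of inequalities for the range.

\begin{corollary}\label{ineq}
Let $A\subseteq(0,\infty]$ be arbitrary. A function $y:A\to\R$ lies outside the range of $P\mapsto(H_\alpha(P))_{\alpha\in A}$ if and only if there are $P\in\Delta$, a sign $\sigma$, and orders $\alpha_0>\dots>\alpha_{r-1}$ in $A$ with $r=d_\sigma(P)$, such that
\[
\sigma(-1)^j\bigl(y(\alpha_j)-H_{\alpha_j}(P)\bigr)>0,\qquad 0\le j<r .
\]
\end{corollary}

\begin{proof}
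Sufficiency is Theorem~\ref{patterns}(a). For necessity we may assume by compactness that $A$ is finite. Let $P$ minimize $\max_{\alpha\in A}|y(\alpha)-H_\alpha(P)|$, and put $s(\alpha)=\sign(y(\alpha)-H_\alpha(P))$ on the orders where the maximum is attained. If $s$ did not block $P$, Theorem~\ref{patterns}(b) would give a smaller maximum.
\end{proof}

\section{JOINT RANGE OF FINITELY MANY R\'ENYI ENTROPIES}

Let $A$ be a set of $m$ orders, let $-\infty\le a_\alpha\le b_\alpha\le\infty$, and put
\[
F=\{P\in\Delta: a_\alpha\le h_\alpha(P)\le b_\alpha\text{ for all }\alpha\in A\}.
\]
We want to maximize $\varepsilon h_\beta$ on $F$ for an order $\beta\notin A$. For $P\in F$ define a pattern $s_P$ by $s_P(\beta)=\varepsilon$ and
\[
s_P(\alpha)=\begin{cases}
\phantom{-}1,& h_\alpha(P)=a_\alpha<b_\alpha,\\
-1,& h_\alpha(P)=b_\alpha>a_\alpha,\\
\phantom{-}0,& a_\alpha=b_\alpha .
\end{cases}
\]
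Orders with $a_\alpha<h_\alpha(P)<b_\alpha$ are left out of the domain of $s_P$.

\begin{theorem}\label{intervals}
The values of $h_\beta$ on $F$ form an interval. For $P\in F$ the following are equivalent.
\begin{itemize}
\item[(i)] $P$ is a local maximum point of $\varepsilon h_\beta$ on $F$.
\item[(ii)] $P$ is the unique global maximum point of $\varepsilon h_\beta$ on $F$.
\item[(iii)] For some $\sigma$ and $r$, the pattern $s_P$ has an alternation of type $\sigma$ with $r$ terms, and $P\in\Delta_J$ for a Gale set $J$ of type $\sigma$ with at most $r$ elements.
\end{itemize}
Such a $P$ is a mixture of at most $m+1$ uniform distributions. It stays optimal as long as $\beta$ stays between the same consecutive orders of $A$. It exists whenever $F\ne\emptyset$ and all orders, including $\beta$, are positive.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{paths}; note that a monotone path between distributions of full support keeps $H_{-1}$ finite.

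By Lemma~\ref{gale}, condition (iii) says that $s_P$ blocks $P$. Every $Q\in F$ with $\varepsilon h_\beta(Q)\ge\varepsilon h_\beta(P)$ follows $s_P$ from $P$, so (iii) implies (ii) by Theorem~\ref{patterns}(a). Clearly (ii) implies (i). If (iii) fails, Theorem~\ref{patterns}(b) gives points $R$ arbitrarily close to $P$ with exactly the signs $s_P$. These lie in $F$ once they are close enough, and $\varepsilon h_\beta(R)>\varepsilon h_\beta(P)$. So (i) fails.

Finally $r\le m+1$, condition (iii) depends on $\beta$ only through its position among the orders of $A$, and $F$ is compact for positive orders.
\end{proof}

If the alternation in (iii) does not contain $\beta$, then Theorem~\ref{patterns}(a) shows that $F=\{P\}$.

As an example, let $H_2$ and $H_3$ be known up to error bars, let $n\ge3$, and assume that $F$ has more than one point. Then the minimum of $H_1$ is attained at the only point of $F$ that is of one of the following kinds:
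\begin{itemize}
\item a point of some $\Delta_{\{1,k,k+1\}}$ with $H_2=a_2$ and $H_3=b_3$;
\item a point of some $\Delta_{\{k,k+1\}}$ with $H_2=a_2$ or $H_3=a_3$;
\item the point $U_1$.
\end{itemize}

Now let all intervals have length zero, and put $\sigma=\varepsilon(-1)^{\#\{\alpha\in A\,:\,\alpha>\beta\}}$. The longest alternations of types $\sigma$ and $-\sigma$ have $m+1$ and $m$ terms. Since $d_{-\sigma}(P)\le m$ implies $d_\sigma(P)\le m+1$, we find that
\begin{equation}\label{exact}
P\text{ maximizes }\varepsilon h_\beta\text{ on its level set}\iff d_\sigma(P)\le m+1 .
\end{equation}
For positive orders, each non-empty level set therefore contains exactly one point with $d_+\le m+1$ and exactly one with $d_-\le m+1$. These are the extremal distributions of Theorem~\ref{known} and \cite{Urs}.

For $m=2$ and $\beta$ above both orders, the triangles $\Delta_{\{1,k,k+1\}}$ give the \emph{lower} bound. In Section~4 of the arXiv version of \cite{Har} the words upper and lower are interchanged at this point. For instance, $(\frac12,\frac14,\frac14,0)$ has the same $H_2$ and $H_3$ as $(\frac14+\delta,\frac14+\delta,\frac14-\delta,\frac14-\delta)$ with $\delta^2=\frac1{32}$, and a smaller $H_4$.

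Infinite systems of conditions reduce to small finite ones.

\begin{corollary}\label{helly}
Let a closed interval $I_\alpha$ be given for each $\alpha$ in an arbitrary set $A\subseteq(0,\infty]$. If every family of at most $n$ of the conditions $H_\alpha(P)\in I_\alpha$ has a solution in $\Delta$, then all the conditions have a common solution.
\end{corollary}

\begin{proof}
Suppose not. By compactness we may assume that $A$ is finite and minimal without a solution. Enlarge all intervals slightly, so that there is still no solution, and fix $\beta\in A$. The solution set $F$ of the other conditions is compact and has more than one point. The interval $H_\beta(F)$ misses $I_\beta$; say it lies to the left of it.

Let $P$ maximize $H_\beta$ on $F$. It is blocked by an alternation with $d_\sigma(P)\le n$ terms, and $\beta$ is one of them because $F\ne\{P\}$. By Theorem~\ref{patterns}(a), the conditions at the other terms already force $H_\beta\le H_\beta(P)$. So at most $n$ conditions have no common solution, which is a contradiction.
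\end{proof}

We turn to parametrizations. Let $A$ consist of $m$ positive orders, where $1\le m<n$, and put
\[
\Psi(P)=(H_\alpha(P))_{\alpha\in A},\qquad L(P)=\sum_kw_k(P)\,(k,k^2,\dots,k^m).
\]
The range of $L$ is the cyclic polytope $C$ with $n$ generating points in $\R^m$. Gale's evenness theorem \cite[Theorem 0.7]{Zie} says that the facets of $C$ are spanned by the Gale sets of size $m$. A smaller Gale set can be enlarged by adding its largest missing index. Hence
\[
B:=\{P:\min(d_+(P),d_-(P))\le m\}=L^{-1}(\partial C).
\]
A \emph{complex} $K$ is a union of simplices $\Delta_J$. It \emph{triangulates} $C$ if $L$ maps it bijectively onto $C$. For $m=2$ one such complex is shown in \cite{Har} to parametrize the range of $\Psi$.

\begin{theorem}\label{triang}
For $1\le m<n$ positive orders, $\Psi$ maps a complex $K$ homeomorphically onto $\Psi(\Delta)$ if and only if $K$ triangulates $C$. The range $\Psi(\Delta)$ is a closed $m$-ball with boundary $\Psi(B)$.
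\end{theorem}

\begin{proof}
Let $\Phi$ be either $\Psi$ or $L$. If $\Phi(P)=\Phi(Q)$ and $P\ne Q$, then $w(P)-w(Q)$ has $m+2$ alternating entries. For $\Psi$ this is $(*)$. For $L$ it holds because $w(P)-w(Q)$ annihilates all polynomials of degree at most $m$. Both degrees of a point of $B$ are at most $m+1$, so no other point has the same image under $\Phi$.

Conversely, let $k_0<\dots<k_{m+1}$. The vectors $v$ supported on these indices with $\sum v_k=0$ and $\sum|v_k|=2$ form an $m$-sphere. By the Borsuk--Ulam theorem there is a $v$ for which the distributions with weights $v^+$ and $(-v)^+$ have the same image under $\Phi$. This $v$ must alternate strictly. Thus $\Phi$ is injective on $K$ exactly when there is no sequence $k_0<\dots<k_{m+1}$ whose even-numbered and odd-numbered terms both span simplices in $K$. This condition is the same for $\Psi$ and $L$.

Suppose that $\Phi$ is injective on $K$, that $K\supseteq B$, and that $K\setminus B$ is a non-empty $m$-manifold without boundary. By invariance of domain $\Phi(K\setminus B)$ is open. It equals $\Phi(K)\setminus\Phi(B)$, so it is also closed in $\R^m\setminus\Phi(B)$. The set $\Delta\setminus B=L^{-1}(\operatorname{int}C)$ is convex, and $\Phi$ maps it into $\R^m\setminus\Phi(B)$. By connectedness $\Phi(\Delta\setminus B)=\Phi(K\setminus B)$, and hence $\Phi(\Delta)=\Phi(K)$.

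If $K$ triangulates $C$, this applies with $\Phi=\Psi$. Since $C$ has a triangulation, $\Psi(\Delta)$ is a ball, and its boundary is $\Psi(B)$ by invariance of domain. If instead $\Psi$ maps $K$ homeomorphically onto $\Psi(\Delta)$, then $K\supseteq B$, and $K\setminus B$ is homeomorphic to the interior of this ball. The same argument now applies with $\Phi=L$.
\end{proof}

\section{JOINT RANGE ON A COUNTABLE SET}

In this section distributions are decreasing sequences, and all orders are positive. For a finitely supported $P$ the degrees do not depend on $n$ once $n>\max S(P)$. Then $d_+(P)$ is even and $d_-(P)$ is odd, and we call the smaller one the \emph{index} $\ind P$. Thus $\ind P\le r$ means that $S(P)$ is covered by disjoint pairs $\{k,k+1\}$ and possibly $\{1\}$, with at most $r$ elements in all. We define $H_\alpha(X)$ for an unnormalized vector $X$ and $\alpha\ne1$ by the same formulas as before.

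\begin{theorem}\label{countable}
Let $0<\alpha_1<\dots<\alpha_m\le\infty$. Let $F$ be the set of all distributions on a countable set with given finite values $H_{\alpha_j}=y_j$, and assume that $F\ne\emptyset$. Then $F$ contains exactly one finitely supported $P$ with $\ind P\le m+1$. If $\ind P\le m$, then $F=\{P\}$.

Otherwise, for any further order $\beta>0$, the finite values of $H_\beta$ on $F$ fill a half-open interval. One end point is $H_\beta(P)$, and it is attained only at $P$. The other end point is excluded and equals
\begin{itemize}
\item[(a)] $\infty$, if $\beta<\alpha_1$ and $\beta\le1$;
\item[(b)] $H_\beta(P')$, if $\alpha_1\le1$ and $\beta>\alpha_1$, where $P'$ is the unique distribution of index at most $m$ with $H_{\alpha_j}(P')=y_j$ for $j\ge2$;
\item[(c)] $H_\beta(X)$, if $\alpha_1>1$ and $\beta>1$, where $X$ is the unique positive multiple of a distribution of index at most $m$ with $H_{\alpha_j}(X)=y_j$ for all $j$.
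\end{itemize}
\end{theorem}

\begin{proof}
\emph{Compensation.} For $r$ given orders, let $Q$ have at least $r+2$ different positive entries. Consider the total mass and the sums $\sum q_i^\alpha$ for the finite orders, with $\sum q_i\log q_i$ for $\alpha=1$. Choose as many different entries below the largest as there are sums. The Jacobian with respect to these entries is non-singular, because $1$, $\log x$ and the non-constant powers of $x$ form a Chebyshev system on $(0,\infty)$ \cite{KS}. So any small change of the sums can be undone by a small change of these entries, and $H_\infty$ is not affected.

In particular, we may cut off a far tail of an infinitely supported $Q$ and compensate. This preserves any finite collection of finite entropies and leaves as many different entries as we like, hence an arbitrarily large index. It therefore suffices to prove the theorem for finitely supported distributions. In the next two steps we allow $m=0$.

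\emph{The distribution $P$.} Put $\sigma=(-1)^{m+1}$. By parity, $\ind P\le m+1$ is equivalent to $d_\sigma(P)\le m+1$ for large $n$. Take $Q\in F$ and $n>\max S(Q)$. By \eqref{exact}, the level set of $Q$ in $\Delta$ contains a $P$ with $d_\sigma(P)\le m+1$, the degree being computed for this $n$.

Consider the Gale set constructed for $P$ in Lemma~\ref{gale}. If it used the block $\{n\}$, then $n\in S(P)$, and the set would have at most $m$ elements by parity. Then $(*)$ would give $P=Q$, although $n\notin S(Q)$. So the block $\{n\}$ is not used, and $\ind P\le m+1$.

The uniqueness of $P$, and the fact that it alone attains one extreme value of $H_\beta$, follow from Theorem~\ref{intervals} and \eqref{exact} for large $n$. The values of $H_\beta$ form an interval by Theorem~\ref{paths}. If $\ind P\le m$, then both degrees are at most $m+1$, and $F=\{P\}$ by $(*)$.

\emph{Splitting.} If $Q\in F$ has index at least $m+1$, then $d_{-\sigma}(Q)\ge m+2$ by parity. The last term of a $(-\sigma)$-chain with $m+2$ terms is unmarked, so it can be chosen outside $S(Q)$. Lemma~\ref{converse} then gives a nearby point of $F$ with a larger set $S$. By repeating this step we obtain points of $F$ with arbitrarily many different entries, and with $H_\alpha$ as close as we like to $H_\alpha(Q)$ for any finitely many further orders.

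\emph{Case (a).} Take $Q\in F$ with at least $m+2$ different positive entries. Add $N$ entries equal to $x$, and let $x\to0$. If $\beta<1$, use $N=\lfloor x^{-\theta}\rfloor$ with $\beta<\theta<\min(\alpha_1,1)$. If $\beta=1$, use $N=\lfloor x^{-1}|\log x|^{-1/2}\rfloor$. The changes in the constrained sums tend to zero and can be compensated, while $H_\beta\to\infty$.

\emph{Case (b).} Let $F'\supseteq F$ be the level set for the orders $\alpha_2,\dots,\alpha_m$. By \eqref{exact}, $P'$ is the unique minimum point of $H_{\alpha_1}$ on $F'$. Since $P\ne P'$, we have $H_{\alpha_1}(P')<y_1$ and $\ind P'=m$. Also $P'$ alone attains an extreme value of $H_\beta$ on $F'$. Thus $H_\beta(P')$ bounds $H_\beta$ on $F$ and is not attained there.

Splitting within $F'$ gives a $Q\in F'$ with at least $m+2$ different positive entries, with $H_{\alpha_1}(Q)<y_1$, and with $H_\beta(Q)$ as close as we like to $H_\beta(P')$. Consider the level set of $Q$ for the orders $\alpha_2,\dots,\alpha_m,\beta$. By case (a), $H_{\alpha_1}$ is unbounded on it, so it takes the value $y_1$ there. Hence $H_\beta(Q)$ is attained on $F$.

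\emph{Case (c).} Let $\alpha_1<\infty$, and put $c=e^{(1-\alpha_1)y_1}$ and $\tilde q_i=q_i^{\alpha_1}/c$. Then
\[
\sum_i\tilde q_i^{\,\alpha/\alpha_1}=c^{-\alpha/\alpha_1}\sum_iq_i^\alpha .
\]
So $Q\mapsto\tilde Q$ maps $F$ bijectively onto a level set for the orders $1/\alpha_1,\alpha_2/\alpha_1,\dots,\alpha_m/\alpha_1$. It preserves the index, and $H_\beta(Q)$ is a continuous, strictly monotone function of $H_{\beta/\alpha_1}(\tilde Q)$. Case (b) applies to the new level set. If $P'$ is the distribution it provides, then $X$ has the entries $(cp_i')^{1/\alpha_1}$.

If $\alpha_1=\infty$, then $m=1$, and $X$ has the single entry $q_1=e^{-y_1}<1$. Here $\sum q_i^\beta>q_1^\beta$, and this bound is approached by spreading the remaining mass thinly.
\end{proof}

For $m=1$ and $\beta>\alpha_1$, case (b) gives the lower bound $0$, and case (c) gives $\frac{\beta}{\beta-1}\frac{\alpha_1-1}{\alpha_1}H_{\alpha_1}$. These are the bounds of \cite{Har}. For $m=2$ the vector $X$ has the form $(x,\dots,x,x')$ with $0\le x'\le x$.

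\section{DISCUSSION}

The Vandermonde determinant used in \cite{Har} is an infinitesimal statement. Lemma~\ref{signs} is a global counterpart of it, and Lemma~\ref{converse} shows that every sign pattern it permits does occur, even locally. This is why local and global optimality agree in Theorem~\ref{intervals}, although the sets involved are not convex.

Negative orders have been treated only for a fixed number of points. Corollaries~\ref{ineq} and~\ref{helly} and Theorems~\ref{triang} and~\ref{countable} are proved for positive orders only. The path in Theorem~\ref{paths} is obtained by compactness, and it would be useful to have a canonical choice.

\end{document}
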